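# Learning the distance correction from the data: large phylogenies with random external edges under an unknown reversible model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Distance-based reconstruction methods convert observed sequence differences into evolutionary distances by a formula derived from a substitution model. A wrong formula causes a systematic error which longer sequences do not remove. On four taxa, pairwise comparisons may fail to determine the tree even when only one model parameter is unknown.

**Results:** We show that on large trees the formula can be learned from the proportions of differing sites alone. The substitution process may be any mixture of stationary, time-reversible, homogeneous Markov chains, with any number of hidden states, provided that its mean squared substitution rate is bounded. The tree may have any binary topology. Its edge lengths lie in a fixed positive interval, and its external edge lengths are independent random variables with bounded densities. Given only these bounds, a polynomial-time algorithm constructs a nearly additive distance function. From polynomially many independent sites it recovers the topology, and all edge lengths with vanishing error, with probability tending to one as the number of taxa $n$ grows. The sequence length is within a factor $\exp(O((\log\log n)^2))$ of the standard bound for short-quartet methods which are given the correct formula. We also show that the assumption on the external edges cannot simply be dropped.

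**Conclusions:** Under these assumptions, modeling error can be removed without choosing a substitution model, at a subpolynomial cost in sequence length.

**Keywords:** Phylogenetic reconstruction, Model misspecification, Deviation from additivity, Fast convergence

## Introduction

A distance-based method reconstructs an evolutionary tree in two stages. It first estimates the evolutionary time separating each pair of taxa, and then looks for a tree which fits the estimates. The simplest statistic available for the first stage is the *p-distance*, the proportion of sites at which two sequences differ. Its expectation is a concave function $p(t)$ of time, which we call the *saturation curve*. A distance formula such as that of Jukes and Cantor (JC) [1] is the inverse of the saturation curve of an assumed model. When the assumed curve is wrong, the distances are not additive, and reconstruction may be inconsistent [2].

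Doerr, Gronau, Moran and Yavneh [3] measured this error by the *deviation from additivity*. They observed that a distance function only has to be close to an affine function of time. They also showed that the JC formula, being less noisy, often outperforms the correct formula on data from Kimura's two-parameter (K2P) model [4]. Their work belongs to a program of adapting the distance function to the input [5], and it treats stochastic and modeling errors as two costs to be balanced. We ask whether the second cost has to be paid at all. Can the p-distances themselves reveal the function which makes them additive?

Known results on small trees are discouraging. With unrestricted variation of rates across sites, different trees can generate identical data [6]. Steel showed that an unknown gamma shape parameter is enough to make different quartets agree in all pairwise comparisons [7]. Positive results rely on the structure of a particular model. Wu and Susko recover the gamma shape from full pairwise tables when the rate matrix has distinct nonzero eigenvalues [8]. Algebraic methods identify the tree for generic parameters of covarion and mixture models with a limited number of classes [9,10].

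The closest result is that of Mossel and Roch [11], who showed that a large number of taxa helps. They reconstruct large trees with bounded edge lengths from polynomially many sites under an unknown distribution of rates. Their method clusters the sites by rate, so it uses the whole alignment and requires each site to keep its rate throughout the tree.

In this paper we give a single algorithm for all stationary, reversible, homogeneous processes with a bounded mean squared rate. These include the general time-reversible (GTR) model with gamma rates and invariable sites, profile mixtures [12], and covarion models [13] with any number of hidden states. The algorithm reads only the p-distance matrix. Like [11], we require many taxa and bounded edge lengths. Unlike [11], we also require the external edge lengths to be random and independent, as they are under an uncorrelated relaxed clock [14]. Some condition of this kind is necessary for any method based on expected p-distances.

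The algorithm selects a correction by how tree-like it makes the data. Guindon and Gascuel used this principle heuristically to choose a gamma parameter [15], and fitting an unknown monotone transformation goes back to nonmetric scaling [16]. Our contribution is a proof that the principle determines the correction within an infinite-dimensional class, stably and efficiently. A large tree contains many disjoint quartets at almost every scale needed for its reconstruction. An analytic function which preserves the four-point condition on all of them must be nearly affine at that scale. Reversibility supplies the analyticity, and lets us extend the conclusion to the deepest scales, where quartets are scarce.

The paper is organized as follows. Section "Background" defines the models and trees. Section "Learning an SR function from the distance matrix" states the main theorem and the algorithm. The proof occupies Sections "Random quartets force affine-additivity", "Accuracy of a local fit" and "From local fits to the tree". Section "Exceptional edge lengths" gives large trees on which K2P and JC cannot be told apart by expected p-distances. Three auxiliary lemmas of a standard nature are proved in the Appendix.

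## Background

### Substitution models

A *component* is a continuous-time Markov chain on a finite set of states, together with a map which assigns a letter to each state. Its rate matrix $Q$ is reversible with respect to a distribution $\pi$, and the chain starts in $\pi$. A *model* is an arbitrary probability distribution over components. Each site draws a component and runs it along all edges of the tree. Only the letters at the leaves are observed.

Let $\gamma(x)$ be the total rate of those jumps from state $x$ which change the letter. We measure time in expected substitutions per site, so that $\mathbb E\gamma=1$, where the expectation is over the component and its stationary state. We assume that $\mathbb E\gamma^2\le\Lambda/2$ for a known constant $\Lambda$. Jumps which preserve the letter may have arbitrary rates. The saturation curve $p(t)$ is the probability that two leaves at distance $t$ show different letters.

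**Definition 2.1** (The class $\mathcal P_\Lambda$)**.** *A function $p$ belongs to $\mathcal P_\Lambda$ if*

$$p(0)=0,\qquad p'(t)=\int e^{-rt}\,d\mu(r)\quad(t\ge0),$$

*for some probability measure $\mu$ on $[0,\infty)$ with mean at most $\Lambda$.*

**Lemma 2.2.** *The saturation curve of every model with $\mathbb E\gamma=1$ and $\mathbb E\gamma^2\le\Lambda/2$ belongs to $\mathcal P_\Lambda$.*

*Proof.* Consider one component, and let $1_\alpha$ be the indicator of the states with letter $\alpha$. Since $-Q$ is self-adjoint and positive semidefinite in $L^2(\pi)$, the curve of this component is

$$\sum_\alpha\langle 1_\alpha,(I-e^{tQ})1_\alpha\rangle_\pi=\sum_i c_i(1-e^{-r_it}),\qquad c_i,r_i\ge0 .$$

Its derivative is the Laplace transform of $\sum_i c_ir_i\delta_{r_i}$. This measure has mass $\mathbb E_\pi\gamma$. Its first moment is $\sum_\alpha\|Q1_\alpha\|_\pi^2$, which is at most $2\mathbb E_\pi\gamma^2$. Indeed, $Q1_\alpha(x)=-\gamma(x)$ for the letter of $x$, and the other values are nonnegative with sum $\gamma(x)$. Averaging the measures over the components gives $\mu$. □

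We use three properties of every $p\in\mathcal P_\Lambda$.

- **(P1)** $p$ is analytic on $\operatorname{Re}z>0$, where $|p(z)|\le|z|$, $|p'(z)|\le1$ and $|p''(z)|\le\Lambda$.
- **(P2)** $e^{-\Lambda s}p'(t)\le p'(t+s)\le p'(t)$ for $s,t\ge0$.
- **(P3)** For $\lambda\ge1$ and $\tau\ge0$, the class contains $s\mapsto\lambda p(s/\lambda)$ and the *shifted curve*

$$p_\tau(s)=\frac{p(\tau+s)-p(\tau)}{p'(\tau)} .$$

Property (P1) and closure under rescaling are immediate. The measure of $p_\tau$ is proportional to $e^{-r\tau}d\mu(r)$. Its mean, $-p''(\tau)/p'(\tau)$, is nonincreasing in $\tau$, because its derivative is minus a variance. This mean is therefore at most $\Lambda$, which gives the remaining claims.

### SR functions and deviation from additivity

Let $t_{ij}$ be the length of the path between leaves $i$ and $j$, and let $\hat p_{ij}$ be their observed p-distance. A *substitution rate (SR) function* is, in this paper, an increasing function $\Delta$ applied to p-distances.

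**Definition 2.3** (Deviation from additivity [3])**.** *Under a model with saturation curve $p$,*

$$dev(\Delta,[t_0,t_1])=\inf_{a>0,\ b\in\mathbb R}\ \max_{t\in[t_0,t_1]}\frac{|\Delta(p(t))-at-b|}{a}.$$

The *three sums* of a dissimilarity $D$ on a quartet $\{1,2,3,4\}$ are $D_{12}+D_{34}$, $D_{13}+D_{24}$ and $D_{14}+D_{23}$. For $D_{ij}=t_{ij}$, the two largest sums are equal, and they exceed the third by twice the length of the internal path of the quartet. The *four-point method* (FPM) returns the split with the smallest sum. It is unaffected by increasing affine transformations of $D$.

### Diffuse trees

**Definition 2.4** (Diffuse tree)**.** *Let $0<f<g$ and $\sigma>0$. An $(f,g,\sigma)$-diffuse tree has an arbitrary fixed binary topology and arbitrary fixed internal edge lengths in $[f,g]$. Its external edge lengths are independent random variables in $[f,g]$, each with a density bounded by $1/\sigma$.*

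Deleting an edge leaves two *branches*, each rooted at an endpoint of that edge. The *depth* $d$ of the tree is the maximum, over all branches, of the distance from the root to the nearest leaf of the branch. In this definition every external edge is counted as having length $g$, so $d$ is not random. A tree with $n$ leaves has $d\le g\log_2n$.

Throughout, $f,g,\sigma,\Lambda$ are fixed and known to the algorithm. The letters $c,C,\theta$ denote positive constants which depend only on them and may change from line to line.

## Learning an SR function from the distance matrix

### The main result

The algorithm has one integer parameter $L$, which controls its accuracy.

**Theorem 3.1.** *There are constants $C,L_0$, a sequence $\eta_L\to0$ and an algorithm, all depending only on $f,g,\sigma,\Lambda$, with the following property. Let $L\ge L_0$, and let $T$ be an $(f,g,\sigma)$-diffuse tree with $n\ge5^L$ leaves and depth $d\le2^L$. With probability at least $1-\exp(-2^L)$ over the external edge lengths, the following holds simultaneously for every $p\in\mathcal P_\Lambda$ and every symmetric matrix $(\hat p_{ij})$ satisfying*

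$$|\hat p_{ij}-p(t_{ij})|\le p'(2d)\,e^{-CL^2}\qquad\text{for all }i\ne j. \tag{1}$$

*Given $L$ and $(\hat p_{ij})$, the algorithm returns*

*(a) an SR function $\Delta$ with $dev(\Delta,[f,2d+L])\le2^{-L}$;*

*(b) the topology of $T$;*

*(c) the length of every edge, with error at most $\eta_L$.*

*It performs $n^{O(1)}\exp(O(L^6))$ operations.*$^{a}$

**Corollary 3.2.** *Let $k$ independent sites evolve on an $(f,g,\sigma)$-diffuse tree with $n$ leaves, under any model with $\mathbb E\gamma=1$ and $\mathbb E\gamma^2\le\Lambda/2$. Suppose that $n\ge n_0(f,g,\sigma,\Lambda)$ and*

$$k\ \ge\ \frac{\exp\big(C(\log\log n)^2\big)}{p'(2d)^2}. \tag{2}$$

*Then, with probability at least $1-1/n$, a polynomial-time algorithm recovers from the p-distances the topology, and all edge lengths up to an error which tends to zero with $n$. In particular, $k\ge n^{6\Lambda g}$ suffices for every topology. If $d=O(\log\log n)$, then $(\log n)^{O(1)}$ sites suffice for success with probability $1-o(1)$.*

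*Proof.* Let $\nu$ be the right side of (1). By Hoeffding's inequality, $k\ge2\nu^{-2}\ln n$ sites give (1) with probability at least $1-n^{-2}$. Taking $L=\lceil2\log_2\ln n\rceil$ gives the first claim. By (P2), $p'(2d)^{-2}\le e^{4\Lambda d}\le n^{4\Lambda g/\ln2}$, and $4/\ln 2<6$. For the last claim take $L=\lceil2\log_2\ln\ln n\rceil$. □

Almost all topologies, under the uniform and the Yule distributions, have depth $O(\log\log n)$ [17]. Under a fixed GTR model with gamma rates, $p'$ decays only polynomially, so the bound (2) is $n^{o(1)}$ for every topology.

To interpret (2), suppose that $p$ were known. To first order, the estimate $p^{-1}(\hat p_{ij})$ of a time $t$ has variance $p(t)(1-p(t))/(k\,p'(t)^2)$. Short-quartet methods [17] use distances up to $2d+O(1)$, which leads to the standard bound $k=O(p'(2d)^{-2}\log n)$. Not knowing the model multiplies this bound by $n^{o(1)}$.$^{b}$

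**Note.** Theorem 3.1 does not assume independent sites. If an entire sequence evolves by a stationary reversible chain, regard the sequence as the state, and observe its letter at a uniformly chosen position. Lemma 2.2 then applies to the expected p-distance. Thus Corollary 3.2 also holds for $k$ independent, identically distributed blocks, such as codons, with arbitrary reversible interactions inside a block.

### The algorithm

Set

$$w=34g,\qquad W=A(5g+2)L,\qquad \varepsilon=e^{-BL^2},$$

where the constants $A$ and $B$ are fixed in Lemma 5.1. The algorithm searches the following finite set of curves.

**Lemma 3.3.** *For small $\varepsilon$ there is an explicit set $\mathcal N\subset\mathcal P_\Lambda$ of $\exp(O(\log^3(1/\varepsilon)))$ functions such that every member of $\mathcal P_\Lambda$ is within $\varepsilon^2$ of a member of $\mathcal N$ on $[0,3w]$. The measure of each member of $\mathcal N$ has $O(\log^2(1/\varepsilon))$ atoms.*

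**Local fit at a level $y$.** The *candidates* are the functions

$$P(s)=y+v\,q(s),\qquad q\in\mathcal N,\quad v\in\{2^{-i}: i=0,1,\dots,\lceil3\Lambda2^L\rceil+1\}.$$

A candidate *tests* each quartet whose six observed values lie in $[y,P(3w)]$, by computing the three sums of $P^{-1}(\hat p_{ij})$. The quartet *passes* if the two largest sums differ by at most $\varepsilon$ and the largest exceeds the smallest by at least $f$. The *width* of a set of leaves is its largest observed value. The *reach* of $P$ is the minimum of $P(3w)$ and the widths of the tested quartets which fail. The local fit is a candidate of maximum reach.

**Construction of $\Delta$.** Let $y_0=0$. For $j=0,1,\dots,\lceil2A\cdot2^L\rceil$, let $P_j=y_j+v_jq_j$ be the local fit at $y_j$, and set

$$y_{j+1}=P_j(1),\qquad z_j=\max_{i\le j}P_i(W).$$

On $[0,z_0]$ put $\Delta=v_0P_0^{-1}$. Whenever $z_j>z_{j-1}$, continue $\Delta$ over $[z_{j-1},z_j]$ by the affine transformation of $P_j^{-1}$ which matches its value and derivative at $z_{j-1}$. This is well defined because $y_j\le z_{j-1}$. Extend $\Delta$ linearly outside these intervals. The result is increasing and continuously differentiable.

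**Construction of the tree.** We use the dyadic closure method of Erdős, Steel, Székely and Warnow [17]. Go through the quartets in order of increasing width, and resolve each by FPM applied to $\Delta(\hat p_{ij})$. After each step, close the set of splits under the rules

$$(12|34),(13|45)\ \Rightarrow\ (12|35),(23|45);\qquad (12|34),(12|35)\ \Rightarrow\ (12|45). \tag{3}$$

These rules are valid for any five leaves of a binary tree. Stop as soon as every quartet has a split, and return the tree with these splits.

For an internal edge, choose a quartet of minimum width with one leaf in each of the four adjacent branches. Estimate its length by half the difference between the largest and smallest sums. For the external edge at leaf $i$, choose a triple $\{i,j,l\}$ of minimum width with $j$ and $l$ in the two adjacent branches. Estimate its length by $\frac12(\Delta(\hat p_{ij})+\Delta(\hat p_{il})-\Delta(\hat p_{jl}))$.

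## Random quartets force affine-additivity

From now on, $T$ satisfies the assumptions of Theorem 3.1 and $L$ is sufficiently large. We first locate many quartets at each scale. Call a time $\tau$ *admissible* if $\tau=0$ or $0<\tau\le2d-5gL$. For such $\tau$ let

$$J_\tau=g\lceil\tau/g\rceil+[f,32g]\ \subset\ [\tau+f,\ \tau+33g].$$

There are at most $2d/g+2$ different intervals $J_\tau$.

**Lemma 4.1.** *For each interval $J_\tau$ there are $4^L$ pairwise disjoint quartets whose six distances lie in $J_\tau$ for every choice of external edge lengths in $[f,g]$.*

*Proof.* Let $\tau=0$. Embed the tree in the plane and list the leaves in cyclic order. The paths between consecutive leaves use each edge twice, so they contain fewer than $4n$ edges in total. Form $\lfloor n/4\rfloor$ disjoint groups of four consecutive leaves. In fewer than $n/8$ groups do the three consecutive paths contain more than 32 edges in total. This leaves at least $n/10\ge4^L$ groups with all distances in $[2f,32g]$.

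Let $\tau>0$. Put $\tau'=g\lceil\tau/g\rceil$ and $s=\tau'/2+4g$, so that $s\le d-2gL$. Count the external edges as having length $g$, and take a branch which attains the depth $d$. For a vertex $x$ of this branch, let $m(x)$ be the distance to the nearest leaf below $x$. There are $4^L$ vertices $2L$ edges below the root, and each has $m(x)\ge s$.

In the subtree of each of them, choose a vertex $u$ with $m(u)\ge s$ such that all its proper descendants have $m<s$. Since $s\ge4g$, the vertex $u$ has four grandchildren, and their $m$-values lie in $[s-2g,s)$. Take a nearest leaf below each grandchild. The six distances lie in $[2s-4g,2s+4g]$. Restoring the actual external lengths reduces each distance by at most $2g$, so the distances lie in $[\tau'+2g,\tau'+12g]\subset J_\tau$. □

For a real interval $I$, let $I^\rho$ be the set of complex numbers at distance less than $\rho$ from $I$. We need a standard form of propagation of smallness.

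**Lemma 4.2.** *For all $K,\rho,\ell,\kappa>0$ there are $C,\theta>0$ with the following property. Let $I$ be a compact interval of length at most $\ell$, and let $F$ be analytic and bounded by $K$ on $I^\rho$. If $|F|\le\delta\le1$ on a subset of $I$ of measure at least $\kappa$, then $|F|,|F'|\le C\delta^\theta$ on $I^{\rho/2}$.*

The next lemma is the only place where the randomness of the edges is used. Say that a function $h$ is *$\delta$-balanced* on a quartet if some two of the three sums of $h(t_{ij})$ differ by at most $\delta$. It does not matter which two, so no knowledge of the quartet's topology is involved.

**Lemma 4.3.** *Fix $K,\rho>0$ and an interval $J=J_\tau$. Let $\mathcal H$ be the set of functions which are real on $J$, and analytic and bounded by $K$ on $J^\rho$. There are $C,\theta>0$, depending only on $K,\rho,f,g,\sigma$, such that the following holds with probability at least $1-\exp(C\log^2(1/\varepsilon))\,2^{-4^L}$. Every $h\in\mathcal H$ which is $2\varepsilon$-balanced on all the quartets of Lemma 4.1 is within $C\varepsilon^\theta$ of an affine function on $J$.*

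*Proof.* Fix $h\in\mathcal H$, and suppose that it is $6\varepsilon$-balanced on one of the quartets with probability greater than $1/2$. We show that $h$ is nearly affine. Write $t_{ij}=x_i+x_j+\ell_{ij}$, where $x_1,\dots,x_4$ are the external lengths and the $\ell_{ij}$ are fixed. After renaming the leaves, the function

$$F=h(t_{12})+h(t_{34})-h(t_{13})-h(t_{24})$$

satisfies $|F|\le6\varepsilon$ with probability greater than $1/6$. Fix $x_3,x_4$ so that this remains true conditionally. There is then a set $X$ of values of $x_2$, of probability at least $1/12$, for each of which $|F|\le6\varepsilon$ with probability at least $1/12$ over $x_1$. By the density bound, all these sets have measure at least $\sigma/12$.

For $x_2\in X$, apply Lemma 4.2 to $F$ as a function of $x_1\in[f,g]$. Evaluating its derivative at $x_1=f$ gives

$$|h'(f+x_2+\ell_{12})-h'(f+x_3+\ell_{13})|\le C\varepsilon^\theta .$$

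The second term is a number $a$ which does not depend on $x_2$. So $h'-a$ is small on a subset of $J$ of measure at least $\sigma/12$, and it is bounded on $J^{\rho/2}$ by Cauchy's estimate. A second application of Lemma 4.2, followed by integration, shows that $h$ is within $C\varepsilon^\theta$ of an affine function on $J$.

Disjoint quartets involve disjoint sets of external edges. Hence a fixed $h$ which is not this close to an affine function is $6\varepsilon$-balanced on all the quartets with probability at most $2^{-4^L}$.

Finally, $\mathcal H$ contains an $\varepsilon$-net of size $\exp(C\log^2(1/\varepsilon))$ for the maximum norm on $J$. To obtain it, cover $J$ by boundedly many intervals of radius $\rho/4$, round the first $O(\log(1/\varepsilon))$ Taylor coefficients at each center to $O(\log(1/\varepsilon))$ bits, and choose one function for each outcome. If $h$ is $2\varepsilon$-balanced on a quartet, then its neighbor in the net is $6\varepsilon$-balanced on it. A union bound over the net completes the proof. □

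Let $\mathcal E$ be the event that the conclusion of Lemma 4.3 holds for all the intervals $J_\tau$, with the constants $K,\rho$ specified in Step 2 below. This event concerns the edge lengths only. Since $\log(1/\varepsilon)=BL^2$ and $d\le2^L$,

$$\Pr(\mathcal E^c)\le(2^{L+1}/g+2)\,e^{CB^2L^4}\,2^{-4^L}\le\exp(-2^L).$$

The rest of the proof is deterministic, and assumes $\mathcal E$ and (1).

## Accuracy of a local fit

Put $R=2d+L$, and take the constant in (1) to be $2B+1$. By (P2), $p'\ge p'(2d)e^{-\Lambda L}$ on $[0,R]$. Hence, if $t_{ij}\le R-1$, then

$$\hat p_{ij}=p(\hat t_{ij})\quad\text{for some }\hat t_{ij}\text{ with }|\hat t_{ij}-t_{ij}|\le\varepsilon^2. \tag{4}$$

If $t_{ij}>R-1$, then $\hat p_{ij}>p(R-2)$. So (4) also holds whenever $\hat p_{ij}\le p(R-2)$.

A candidate is tested on a window of constant length. We now show that the selected candidate is accurate on a window of length proportional to $L$.

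**Lemma 5.1.** *The constants $A$ and $B$ can be chosen so that the following holds. Let $\tau$ be admissible, let $P$ be the local fit at $y=p(\tau)$, and put $h(s)=P^{-1}(p(\tau+s))$. Let $s_1=\min J_\tau-\tau$, so that $f\le s_1<2g$. Then $h$ is defined on an interval $[0,S]$, with $h(0)=0$ and $h(S)=W$, and*

$$\frac1A\le h'\le A\ \text{ on }[0,S],\qquad |h''|\le16^{-L}h'\ \text{ on }[s_1,S]. \tag{5}$$

*Proof.* **Step 1: the reach of $P$ is at least $p(\tau+w)$.** Since $1\ge p'(\tau)\ge e^{-2\Lambda d}$, some permitted value $v^*$ satisfies $\lambda^*:=p'(\tau)/v^*\in[1,2)$. By (P3), the function $q^*(s)=\lambda^*p_\tau(s/\lambda^*)$ belongs to $\mathcal P_\Lambda$, and

$$y+v^*q^*(\lambda^*s)=p(\tau+s).$$

Replace $q^*$ by its approximation in $\mathcal N$, and call the resulting candidate $P^*$. Members of $\mathcal P_\Lambda$ have derivative at least $e^{-3\Lambda w}$ on $[0,3w]$. Therefore $P^*(3w)\ge p(\tau+w)$, and

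$$(P^*)^{-1}(p(\tau+s))=\lambda^*s+O(\varepsilon^2)\qquad(0\le s\le w).$$

Consider a quartet with observed values in $[y,p(\tau+w)]$. Since $\tau+w\le R-2$, equation (4) applies, and its transformed values are $\lambda^*(t_{ij}-\tau)+O(\varepsilon^2)$. Its internal path has length at least $f$, so it passes. Thus the reach of $P^*$ is at least $p(\tau+w)$, and so is the reach of $P$.

It follows that $h$ is defined on $[0,w]$, with values in $[0,3w]$. By (4), it also follows that $P$ tests all the quartets which Lemma 4.1 provides for $J_\tau$, and that they all pass.

**Step 2: uniform bounds on $h$.** Write $P=y+vq$ and $\lambda=p'(\tau)/v$. Then

$$q(h(s))=\lambda p_\tau(s). \tag{6}$$

In a passing quartet some transformed value is at least $f/2$. Hence $f/2\le h(w)\le3w$. Evaluating (6) at $s=w$ and using (P2) gives $c\le\lambda\le C$. Differentiating (6) then gives

$$c_1\le h'\le1/c_1\quad\text{on }[0,w],$$

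where $c_1$ depends only on $f,g,\Lambda$. We fix $A=4/c_1$, which also fixes $W$.

Let $I=J_\tau-\tau$. For $s\in I$ we have $h(s)\ge c_1f$ and $q'(h(s))\ge e^{-3\Lambda w}$. Since $|q''|\le\Lambda$ in the right half-plane, $q$ has an analytic inverse on a disk of constant radius about $q(h(s))$, with values within distance 1 of $h(s)$. Also, $\lambda p_\tau$ is $C$-Lipschitz in that half-plane. By (6), $h$ extends analytically to $I^\rho$, where it is bounded by $K=3w+1$, for some $\rho$ depending only on $f,g,\Lambda$. These are the constants used to define $\mathcal E$.

**Step 3: $h$ is nearly affine on $I$.** By Step 1, equation (4) and the bound on $h'$, the function $t\mapsto h(t-\tau)$ is $2\varepsilon$-balanced on all the quartets for $J_\tau$. The event $\mathcal E$ gives real numbers $a,b$ with

$$|h(s)-as-b|\le C\varepsilon^\theta\qquad(s\in I). \tag{7}$$

For large $L$, this implies $c_1/2\le a\le2/c_1$, $|b|\le C$ and $as_1+b\ge c_1f/2$.

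**Step 4: continuation beyond $I$.** We have no control of $h$ on a large complex domain, since it involves an inverse function. We therefore continue the difference

$$F(s)=q(as+b)-\lambda p_\tau(s).$$

It is analytic on the half-plane $\Pi=\{\operatorname{Re}s>s_0\}$, where $s_0=\max(0,-b/a)$. By Step 3, $c\le s_1-s_0\le2g$. By (P1), the function $G(s)=F(s)/(C(1+s))$ is bounded by 1 on $\Pi$ for a suitable $C$. By (6) and (7), $|G|\le C\varepsilon^\theta$ on $I$. Lemma 4.2 gives, with a smaller $\theta$, the bound $|G|\le\varepsilon^\theta$ on a closed disk $U$ centered at $s_1$, of constant radius $\rho_1\le(s_1-s_0)/2$.

Let

$$\zeta(s)=\frac{s-s_1}{s+s_1-2s_0}.$$

Then $|\zeta|=1$ on the boundary of $\Pi$, and $c\le|\zeta|<1$ on $\Pi\setminus U$. Let $\kappa$ be a small constant multiple of $\log(1/\varepsilon)$, so that $|\zeta|^\kappa\ge\varepsilon^\theta$ on the boundary of $U$. The function $\log|G|-\kappa\log|\zeta|$ is subharmonic and bounded above on $\Pi\setminus U$, and its upper limit at every finite boundary point is nonpositive. By the maximum principle, $|G|\le|\zeta|^\kappa$ on $\Pi\setminus U$.

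Define $S'$ by $aS'+b=2W$, so that $S'\le CW$. At points within distance $\rho_1$ of $[s_1,S']$,

$$1-|\zeta(s)|^2=\frac{4(s_1-s_0)\operatorname{Re}(s-s_0)}{|s+s_1-2s_0|^2}\ge\frac cW .$$

Together with Cauchy's estimate, this gives

$$|F|,\ |F'|,\ |F''|\ \le\ \beta:=CW\varepsilon^{c/W}\qquad\text{on }[s_1,S'].$$

The constants $c,C$ here do not depend on $B$, and $W$ is a fixed multiple of $L$. We can therefore fix $B$ so large that $e^{9\Lambda W}\beta\le32^{-L}$ for all large $L$.

It remains to return to $h$. Write $\ell=as+b$ for $s\in[s_1,S']$. We have $\lambda p_\tau(s)=q(\ell)-F(s)$, and $q'\ge e^{-3\Lambda W}$ on $[0,3W]$. So $h(s)$ is defined, and $|h(s)-\ell|\le e^{3\Lambda W}\beta$. Differentiating $q(h)=q(\ell)-F$ twice gives

$$q'(h)h'=aq'(\ell)-F',\qquad q'(h)h''=a^2q''(\ell)-q''(h)(h')^2-F''.$$

By (P1) and Cauchy's estimate, $q''$ and $q'''$ are bounded on $[c_1f/4,\infty)$. The first identity therefore gives $|h'-a|\le Ce^{6\Lambda W}\beta$, and the second gives $|h''|\le Ce^{9\Lambda W}\beta$. These bounds and Step 2 give the inequalities in (5) up to $S'$. Since $h(S')>W$, the required point $S<S'$ exists. □

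## From local fits to the tree

The algorithm does not know which of its levels correspond to admissible times. However, it uses each fit after the first only well beyond the level at which the fit was made. As we now show, this ensures that all fits used for times up to $R$ come from admissible times.

*Proof of Theorem 3.1(a).* Fix $t\in[f,R]$, and put $\tau_0=0$. Suppose that $y_j=p(\tau_j)$ with $\tau_j$ admissible, and that $p(t)>P_j(W)$. Lemma 5.1 gives $t>\tau_j+W/A$. It also gives $y_{j+1}=p(\tau_{j+1})$ with $1/A\le\tau_{j+1}-\tau_j\le A$. Hence

$$\tau_{j+1}\le t-W/A+A\le t-(5g+1)L\le2d-5gL .$$

So $\tau_{j+1}$ is admissible, and $t-\tau_{j+1}\ge2g$.

An admissible $\tau_j$ obtained in this way satisfies $j/A\le\tau_j\le2^{L+1}$. Thus, within the rounds which the algorithm performs, there is a first index $j$ with $p(t)\le P_j(W)$, and $\tau_j$ is admissible. The fit $P_j$ is the one which defines $\Delta$ at $p(t)$. Moreover, $t-\tau_j$ lies in the interval $[s_1,S]$ of Lemma 5.1; for $j=0$ this holds because $s_1=f$.

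Let $H=\Delta\circ p$. The ratio $h''/h'$ is unchanged by an affine transformation of the values of $h$. Therefore $\log H'$, which is continuous and piecewise smooth, has derivative at most $16^{-L}$ in absolute value on $[f,R]$. Put $a_*=H'(f)$ and $b_*=H(f)-a_*f$. Since $R\le3\cdot2^L$,

$$\frac{|H(t)-a_*t-b_*|}{a_*}\le2R^2\,16^{-L}\le2^{-L}\qquad(f\le t\le R). \tag{8}$$

This proves (a). □

The *representative* of a branch is its leaf nearest to the root, with ties broken by a fixed order on the leaves. The *representative quartet* of an internal edge consists of the representatives of the four adjacent branches. Its distances are at most $2d+3g$. The following lemma is due to [17]. We prove it in the Appendix because we measure nearness by length rather than by the number of edges.

**Lemma 6.1.** *The closure under (3) of the true splits of the representative quartets contains the true split of every quartet.*

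*Proof of Theorem 3.1(b).* By (4) and (8), every pair with $\hat p_{ij}\le p(R-2)$ satisfies

$$|\Delta(\hat p_{ij})-a_*t_{ij}-b_*|\le a_*(2^{-L}+\varepsilon^2)<a_*f/2 . \tag{9}$$

So FPM correctly resolves every quartet of width at most $p(R-2)$. All representative quartets have width below this value. By Lemma 6.1, the algorithm stops before reaching any quartet of width greater than $p(R-2)$. All the splits it has collected are then true, and they determine $T$. □

*Proof of Theorem 3.1(c).* Every quartet or triple used to estimate an edge length has width at most $p(R-2)$, since representatives provide such a choice. By (9), it suffices to show that $a_*\to1$ and $b_*\to0$ as $L\to\infty$, uniformly over all instances.

Take any sequence of instances with $L\to\infty$. Write $q=q_0$ and $\lambda=1/v_0$ for the first fit. Its function $h$ equals $\lambda H$ on $[0,S]$, and $h'(0)=\lambda$. By (5), the numbers $\lambda,a_*,b_*$ are bounded, and $\lambda,a_*$ are bounded away from zero. The measures of $p$ and $q$ have bounded means, so they form tight families. Pass to a subsequence along which the numbers converge and the measures converge weakly. By (6) and (8), the limits $p,q\in\mathcal P_\Lambda$ satisfy

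$$q\big(\lambda(a_*t+b_*)\big)=\lambda p(t)\qquad(f\le t\le2f).$$

By analyticity and continuity, this identity holds for all $t\ge\max(0,-b_*/a_*)$. If $b_*\ne0$, exactly one side vanishes at the left endpoint, which is impossible. So $b_*=0$, and comparing derivatives at zero gives $a_*=1$. This proves (c).

Finally, the algorithm performs $O(2^L)$ local fits. Each examines $\exp(O(L^6))$ candidates on at most $n^4$ quartets. The closure and the edge lengths take polynomial time. This gives the stated number of operations. □

## Exceptional edge lengths

A clock-like clade says nothing about the saturation curve, because every increasing transformation of an ultrametric is an ultrametric. We use this to turn a four-taxon ambiguity, of the kind found by Steel [7], into one on arbitrarily many taxa. The two models are those compared in [3].

**Proposition 7.1.** *There are constants $0<f<g$ such that, for infinitely many $n$, there are two binary trees on $n$ leaves with different topologies and edge lengths in $[f,g]$ which have the following property. The first tree under K2P with transition-transversion ratio 2, and the second tree under JC, have the same expected p-distances.*

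*Proof.* Under this K2P model, the JC formula assigns to time $t$ the value

$$h(t)=\frac t2-\frac34\ln\frac{1+2e^{-t}}3$$

(see [3], equation (10)). The function $h$ is strictly concave, $h(0)=0$, and $\frac12<h'\le1$. Also, $h(t)-t/2$ converges as $t\to\infty$. It suffices to find a tree for which the numbers $h(t_{ij})$ are the distances of a tree with another topology.

Take a quartet $(12|34)$ with external lengths $2,3,1,6$ and internal length $u\in(0,1)$. Replace leaf 4 by the root of a complete binary tree with $m$ levels and unit edges. Put $D=m+6$. For every leaf $x$ of this clade,

$$t_{12}=5,\quad t_{13}=3+u,\quad t_{23}=4+u,\quad t_{1x}=D+2+u,\quad t_{2x}=D+3+u,\quad t_{3x}=D+1.$$

As $m\to\infty$, uniformly in $u$,

$$h(t_{12})+h(t_{3x})-h(t_{23})-h(t_{1x})\ \longrightarrow\ h(5)-h(4+u)-\tfrac12(1+u).$$

The limit is strictly decreasing in $u$, positive at 0, and negative at 1. For large $m$ we can therefore choose $u$ so that the left side vanishes, and these choices converge to some $u_\infty\in(0,1)$. The two equal sums exceed $h(t_{13})+h(t_{2x})$ by an amount tending to $h(4+u_\infty)-h(3+u_\infty)-\frac12>0$.

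Thus the transformed distances fit the quartet $(13|2x)$, whose internal length has a positive limit. The lengths of the external edges at 1, 2 and 3 also have positive limits, by the monotonicity and strict subadditivity of $h$. The path leading to $x$ has length

$$\tfrac12\big(h(t_{1x})+h(t_{2x})-h(5)\big)\ \ge\ h(D)-\tfrac52\ \ge\ h(m)+\tfrac12 ,$$

and this length is $m/2+O(1)$.

The transformed clade is clock-like, with edge lengths in $[\frac12,1]$. Its height is $h(2m)/2$, which is at most $h(m)$ and equals $m/2+O(1)$. It can therefore be attached by an edge of bounded length at least $\frac12$. This gives the second tree. □

Hence Theorem 3.1(b) cannot hold for all edge lengths in $[f,g]$ for every choice of $f$ and $g$, even when the input is exact and the number of taxa is large.

## Conclusions

We studied whether a distance-based method needs a substitution model in order to correct its distances. For large diffuse trees and stationary, reversible, homogeneous processes with bounded mean squared rate, it does not. The four-point condition determines the correction over the whole range of distances needed for reconstruction, and so determines the topology and, asymptotically, the edge lengths. Only the statistic used by the JC formula is estimated from each pair of sequences. Neither the number of hidden states nor the number of mixture components enters the bounds.

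The result is asymptotic. We have not optimized the constants, and the exhaustive local search is a device for the proof rather than a practical procedure. On small trees, the tradeoff described in [3] remains. Processes which differ between lineages are outside our setting, because they need not have a single saturation curve.

Two questions seem natural. The first is to replace the randomness of the external edges by an explicit condition which excludes examples such as Proposition 7.1. The second is whether a learned correction can be combined with the averaging techniques of [18], so that logarithmic sequence length suffices on all diffuse trees with short edges.

## Endnotes

$^{a}$ We count arithmetic operations and comparisons of real numbers, and evaluations of a candidate, its derivative or its inverse.

$^{b}$ We do not claim that (2) is optimal among all methods. With a known model and sufficiently short edges, much shorter sequences suffice [18].

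## Appendix

### Proof of Lemma 3.3

Let $M=\lceil3\log_2(1/\varepsilon)\rceil$. Let $\mathcal N$ consist of the members of $\mathcal P_\Lambda$ whose measure has at most $(M+1)^2+1$ atoms, all in $[0,2^M]$, with locations and masses which are multiples of $4^{-M}$. Then $|\mathcal N|=\exp(O(M^3))$. Given a measure $\mu$, we modify it in three steps, none of which increases its mean.

First, move all mass above $2^M$ to zero. This mass is at most $\Lambda2^{-M}$.

Second, on each of the intervals $[0,1],(1,2],\dots,(2^{M-1},2^M]$, replace $\mu$ by at most $M+1$ atoms in the closure of the interval, preserving the moments of order less than $M$. This is possible by Carathéodory's theorem. For $s\in[0,3w]$, the function $r\mapsto e^{-rs}$ is within $C2^{-M}$ of a polynomial of degree less than $M$ on each interval. On $[0,1]$ this follows from Taylor's theorem. On any other interval, with midpoint $r_0$, the function is bounded by 1 on the disk $|r-r_0|\le r_0$, while the interval has radius $r_0/3$.

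Third, round the locations and masses down, and put the remaining mass at zero.

Each step changes the Laplace transform by at most $C2^{-M}$ on $[0,3w]$. Integrating gives an error of at most $C2^{-M}\le\varepsilon^2$. □

### Proof of Lemma 4.2

Some closed subinterval of $I$ of length at most $\rho/10$ contains a part of $\{|F|\le\delta\}$ of measure at least $\kappa'$, where $\kappa'>0$ depends only on $\kappa,\rho,\ell$. For any $m$, a greedy choice gives $m$ points of this part with consecutive gaps at least $\kappa'/m$. Let $U$ be the disk of radius $\rho/10$ about the midpoint of the subinterval. On $U$, the Lagrange interpolant of $F$ at these points is bounded by

$$\delta\sum_{i=1}^m\frac{(\rho m/5\kappa')^{m-1}}{(i-1)!\,(m-i)!}\le\delta\,C^m .$$

Hermite's remainder formula, on the concentric circle of radius $0.9\rho$, bounds the interpolation error on $U$ by $CK4^{-m}$. Taking $m$ to be a small constant multiple of $\log(1/\delta)$, rounded up to a positive integer, gives $|F|\le C\delta^\theta$ on $U$. Hadamard's three-circles theorem, applied along chains of boundedly many disks, extends this bound to $I^{3\rho/4}$ with new constants. Cauchy's estimate gives the bound on $F'$. □

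### Proof of Lemma 6.1

We use induction on $n$, the case $n=4$ being trivial. Let $i,j$ be two leaves adjacent to a common vertex $v$, and let $u$ be the third neighbor of $v$. Name the leaves so that $i$ represents the branch $\{i,j\}$. Then $j$ occurs only in the representative quartet of the edge $uv$. This quartet has split $(ij|x_0y_0)$, where $x_0\in X$, $y_0\in Y$, and $X,Y$ are the leaf sets of the other two branches at $u$.

The other representative quartets are those of the tree obtained by deleting $j$ and suppressing $v$. By induction, the closure contains every true split which does not involve $j$.

For $y\in Y\setminus\{y_0\}$, the first rule in (3), applied to $(ij|x_0y_0)$ and $(ix_0|y_0y)$, gives $(ij|x_0y)$. For $x\in X\setminus\{x_0\}$ and $y\in Y$, the same rule applied to $(ij|yx_0)$ and $(iy|x_0x)$ gives $(ij|xy)$. The second rule now gives $(ij|xx')$ for $x,x'\in X$ and $(ij|yy')$ for $y,y'\in Y$.

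Finally, consider a quartet $\{j,x,y,z\}$ which does not contain $i$, with the leaves named so that $(ix|yz)$ is true. The first rule, applied to $(ij|xy)$ and $(ix|yz)$, gives $(jx|yz)$. □
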